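# Bits Through Bufferless Queues in Tandem: A Cube Law for the Loss of Timing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much timing information survives a long tandem of $k$ bufferless queues with independent exponential service times of a common rate $\mu$. For every fixed source whose arrivals in consecutive time frames are independent and identically distributed, the mutual information rate between the arrivals and the final departures is $(\kappa\mu^6V+o(1))/k^3$ as $k\to\infty$. Here $\kappa$ is a universal positive constant, given by a variational formula, and $V$ is the variance per unit time of the sum of the *cubed* inter-arrival times. For Poisson arrivals of rate $\lambda$, $V=504/\lambda^5$. When $V>0$, the observation time needed to detect that the source drives the departures is of order $k^3$. In contrast, the capacity of the tandem is of order $\mu/\sqrt k$.

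## I. Introduction

The instants at which packets leave a queue carry information about the instants at which they arrived. Anantharam and Verdú [1] showed that an exponential server of rate $\mu$ with an infinite buffer has timing capacity $\mu/e$. Tavan, Yates and Bajwa [2] removed the buffer, so that packets arriving during a service are dropped. They showed that Poisson arrivals still achieve $0.3340\mu$, within 10% of $\mu/e$.

The motivation in [2] was causal inference. A user who responds to tweets, and ignores new ones while composing a response, acts as a bufferless queue. The information rate measures what the response times reveal about their source. Influence, however, usually passes through intermediaries whom the observer does not see. This leads to the question studied here: how much timing information survives $k$ bufferless queues in series, and which features of the source does it describe? The renewal argument of [2] does not extend to this setting, because the second queue no longer receives Poisson arrivals.

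We answer the question for exponential servers of a common rate $\mu$. First, for every fixed source with independent and identically distributed (iid) frames, we show that the information rate $R_k$ satisfies

$$k^3R_k\longrightarrow \kappa\mu^6V,\qquad V=\lim_{T\to\infty}\frac1T\operatorname{Var}\Big(\sum_i A_i^3\Big),$$

where the $A_i$ are the inter-arrival times within $[0,T)$. The constant $\kappa\in(0,\infty)$ does not depend on the source. Thus, to leading order, a long tandem remembers only the cubes of the silences of its source. Second, we show that when $V>0$, detecting the causal link takes an observation time of order $k^3$. Finally, we show that the capacity of the tandem lies between $\mu/(35\sqrt k)$ and $\mu\log2/\sqrt k$. Poisson traffic of a fixed rate, which can be nearly optimal for one queue, therefore falls short of capacity by a factor of order $k^{5/2}$.

The exponent arises as follows. Packets in the tandem move as coalescing random walks. A local change of the input reaches the output only if three walks avoid each other for $k$ steps, which has probability of order $k^{-3/2}$. The information is of the order of the *square* of this probability, because the receiver cannot recognize that the event has occurred. Proving this for a receiver that sees the entire output is the main difficulty.

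We close with related work. Tandems of work-conserving queues are considered in [3], and feedback for a single queue in [4], [5]. Loss of information along chains of additive-noise channels is studied in [6]. Bufferless exponential tandems appear in work on the age of information [7]. Our tools in Section III are adapted from the theory of coalescing walks: duality [8], the Karlin–McGregor determinant [9], the empty-interval method [10], and Pfaffian formulas [11], [12] (see also [13]). Lemma 3 follows the argument of [14]. It is known from this literature that coalescing systems forget a dense initial condition at the level of correlation functions. We know of no earlier result giving the rate at which they lose mutual information, which requires control of the likelihood ratio.

Section II describes the model, and Section III derives the statistics of the output. Sections IV and V contain the converse and achievability results, and Section VI concludes.

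Logarithms are natural. For a signed measure $P$, we write $P(h)=\int h\,dP$ and $\|P\|=\sup_{|h|\le1}P(h)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the source and on the block length $b$ introduced below, but not on the number of servers. The exponent $N=100$ is fixed. All proofs take $\mu=1$, and the general case follows by rescaling time.

## II. System Model

### A. Channel

Give server $t$ its own unit-rate Poisson clock $\mathcal N_t$. A packet that finds the server idle leaves at the next tick. Packets arriving before that tick are dropped, and they have the same next tick. By memorylessness, this is the bufferless exponential queue of [2]. Subtracting the mean delay, define

$$f_t(z)=\min\{y\in\mathcal N_t:y>z\}-1,\qquad F_s=f_s\circ\cdots\circ f_1 .$$

If $Z$ is the set of arrival times, the departures from server $s$ occur at the times $Y_s^Z+s$, where $Y_s^Z=F_s(Z)$. We omit the superscript when it is clear.

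The *path* $(F_t(z))_{t\ge0}$ is a random walk with centered exponential steps. Paths preserve their order and coalesce when they meet. The definition of $Y^Z_s$ makes sense for any $Z\subset\mathbb R$, and we call $Y_s^{\mathbb R}$ the *flooded* output. A *gap* of a closed set is a component of its complement.

Let $\check f_t(x)=\max\{y\in\mathcal N_t:y<x+1\}$ and $X_s=\check f_1\circ\cdots\circ\check f_s$. Then $F_s(z)<x$ if and only if $z<X_s(x)$. Hence

$$Y_s^Z\cap[x,y)=\emptyset\iff Z\cap[X_s(x),X_s(y))=\emptyset. \tag{1}$$

Reflecting the clocks shows that $x\mapsto-X_s(-x)$ has the law of $F_s$. In particular, the range of $X_s$ has the law of $-Y_s^{\mathbb R}$.

### B. Sources

**Definition 1.** A *source with iid frames* is a random set $Z$, independent of the clocks, such that for some $\tau>0$ the sets $(Z-j\tau)\cap[0,\tau)$, $j\in\mathbb Z$, are iid, finite, and nonempty with positive probability.

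Examples are Poisson arrivals, slotted Bernoulli arrivals, and independent codewords drawn from a fixed codebook. For any such source, an interval of length $y$ is empty with probability at most $C\exp(-cy)$.

Fix a multiple $b\ge1$ of $\tau$. We use the following notation throughout.

- $U=Z\cap[0,b)$ is one block of the input, and $O=Z\setminus U$ is the rest.
- $Z'=O\cup U'$, where $U'$ is an independent copy of $U$.
- $W$ is the closed interval from the last arrival before $0$ to the first arrival at or after $b$. It is determined by $O$, and its length $g\ge1$ has an exponential tail.
- $\Gamma=\Gamma(Z)\le g^3$ is the sum of the cubed lengths of the gaps of $Z$ in $W$.

### C. Information Rate and Capacity

Let $I_k(T)$ be the mutual information between the arrivals in $[0,T)$ and the departures from server $k$ in $[0,T)$. Let $\underline R_k$ and $\overline R_k$ be the lower and upper limits of $I_k(T)/T$ as $T\to\infty$.

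**Lemma 1.** *We have $I_k(T)\le(T/b+1)\,I(U;Y_k\mid O)$, and*

$$I(U;Y_k)\le b\,\underline R_k\le b\,\overline R_k\le I(U;Y_k\mid O).$$

*Proof.* Let $U_j=Z\cap[jb,(j+1)b)$. The blocks are independent, so conditioning on more of the other blocks can only increase the information between $U_j$ and any function of $Y_k$. The chain rule and stationarity give the upper bounds. They also give $I_k(T)\ge(T/b-O(1))\,I(U;Y_k\cap[-y,y])$ for fixed $k$ and $y$. Let $T\to\infty$ and then $y\to\infty$. ∎

**Definition 2.** A code of duration $T$ assigns to each message a finite set of arrival times in $[0,T)$. The tandem starts empty, and the decoder sees the departures from server $k$ in $[0,T)$. The capacity $C_k$ is the supremum of the rates, in nats per unit time, attainable with vanishing error probability as $T\to\infty$.

## III. Output Statistics

Let $p_t$ be the density of a sum of $t$ centered unit exponentials. Put $q_t(y)=\int p_t(u)p_t(u+y)\,du$ and $\hat p_t(x)=\sqrt t\,p_t(\sqrt t\,x)$, and let $\phi$ be the standard normal density. For all $j,n\ge0$,

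$$\sup_x\,(1+|x|)^n\,\big|\hat p_t^{(j)}(x)-\phi^{(j)}(x)\big|\to0\qquad(t\to\infty); \tag{2}$$

see the Appendix. The Doob and Marcinkiewicz–Zygmund inequalities give

$$\mathbb P\Big[\max_{i\le t}|F_i(z)-z|\ge y\Big]\le C(\sqrt t/y)^N. \tag{3}$$

For a closed set $Z$ that is unbounded in both directions, and $x\le y$, let $e_s^Z(x,y)=\mathbb P[Y_s^Z\cap[x,y)=\emptyset]$.

**Lemma 2.** *For $x_1\le\dots\le x_{2n}$,*

$$\mathbb P\big[Y_s^Z\cap[x_{2i-1},x_{2i})=\emptyset\text{ for all }i\big]=\operatorname{Pf}\big[e_s^Z(x_i,x_j)\big]_{i<j}. \tag{4}$$

*Moreover, $e_s^Z=e_s+\sum_Gd_s^G$, where $G$ runs over the gaps of $Z$ and*

$$e_s(x,y)=2\int_{y-x}^\infty q_s,\qquad d_s^G(x,y)=\iint_{G^2}\operatorname{sgn}(v-u)\,p_s(x-u)\,p_s(y-v)\,du\,dv. \tag{5}$$

*Proof.* Suppose $x_1<\dots<x_n$. The points $u_i=X_1(x_i)$ are distinct exactly when $u_1<x_1+1\le u_2<x_2+1\le\cdots$. On this event their density is $\prod_i\exp(u_i-x_i-1)$. For increasing $u$, the indicator of the event equals $\det[\mathbf 1\{u_j<x_i+1\}]$. By the Cauchy–Binet formula, the density of $(X_s(x_i))_i$ on $\{u_1<\dots<u_n\}$ is therefore

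$$\det[p_s(x_i-u_j)]. \tag{6}$$

Hence a bounded antisymmetric function of $(X_s(x_i))_i$ has the same mean as it would have if the coordinates were independent. If two of the $x_i$ coincide, both means vanish.

Let $\sigma(u,v)$ equal $\operatorname{sgn}(v-u)$ if $Z$ meets $[u\wedge v,u\vee v)$, and $0$ otherwise. For $u_1\le\dots\le u_{2n}$, the array $[1-\sigma(u_i,u_j)]_{i<j}$ consists of diagonal blocks of ones. Its Pfaffian is $1$ if all blocks have even size, and $0$ otherwise. By (1), at $u_i=X_s(x_i)$ it is the indicator of the event in (4).

The expansion of the Pfaffian of a sum writes this indicator as a fixed linear combination of principal sub-Pfaffians of $[\sigma(u_i,u_j)]$. Each is antisymmetric in its arguments, so the mean can be computed with independent $u_i$. Every term of a Pfaffian involves disjoint pairs of indices, so the mean can then be taken entry by entry. This proves (4).

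Finally, $\operatorname{sgn}(v-u)-\sigma(u,v)$ equals $\operatorname{sgn}(v-u)$ when $u$ and $v$ lie in the same gap, and vanishes almost everywhere else. This proves (5). ∎

**Lemma 3.** *For $n\in\{2,4\}$, all large $t$, and every interval $B$,*

$$\mathbb P\big[\#(Y_t^{\mathbb R}\cap B)\ge n\big]\le C\big(|B|/\sqrt t\big)^{n(n+1)/2}.$$

*Proof.* By inclusion–exclusion, the probability that $Y_t^{\mathbb R}$ meets each of $n$ disjoint intervals $B_i$ is, up to sign, a mixed difference of (4) in $x_2,x_4,\dots,x_{2n}$. The first and second derivatives of $e_t$ are $O(t^{-1/2})$ and $O(t^{-1})$. The probability is thus at most $C\prod_i(|B_i|/\sqrt t)$. Taking fine partitions shows that the $n$th factorial moment density of $Y_t^{\mathbb R}$ is at most $Ct^{-n/2}$.

Any $n$ points of $Y_t^{\mathbb R}$ descend from $n$ distinct points of $Y^{\mathbb R}_{\lfloor t/2\rfloor}$. By the forward version of (6), the probability in the lemma is at most

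$$Ct^{-n/2}\int_{B^n}\int_{\mathbb R^n}\big|\det[p_{\lceil t/2\rceil}(y_j-x_i)]\big|\,dx\,dy.$$

Taking divided differences in $y$ extracts the factor $\prod_{i<j}|y_j-y_i|\le|B|^{n(n-1)/2}$. The entries of column $j$ then have $L^1(dx_i)$ norm at most $\|p_{\lceil t/2\rceil}^{(j-1)}\|_1\le Ct^{-(j-1)/2}$. Multiplying these bounds proves the lemma. ∎

The inputs $Z$ and $Z'$ agree outside $W$ and contain its endpoints. With common clocks, $Y_t^Z\ne Y_t^{Z'}$ therefore forces $\#F_t(W)\ge3$. In that case the range of $X_t$ has two points in $W$. Since $g\ge1$, Lemma 3 gives, conditionally on the inputs and for all $t\ge0$,

$$\mathbb P[Y_t^Z\ne Y_t^{Z'}]\le\mathbb P[\#F_t(W)\ge3]\le Cg^3(1+t)^{-3/2}. \tag{7}$$

We can now define the universal constant. A *grid* is a locally finite set of points. The *pattern* of a set $Y$ on a grid is the binary sequence recording which intervals $[x_i,x_{i+1})$ between consecutive grid points meet $Y$. On a finite grid $\mathbf x$, (4) and inclusion–exclusion express the probability of a pattern $\xi$ as a fixed polynomial $Q_\xi$ in the numbers $e^Z_s(x_i,x_j)$. Put

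$$e_\infty(x,y)=\operatorname{erfc}\frac{y-x}{2},\qquad d_\infty(x,y)=(y-x)\phi(x)\phi(y),$$

$$P_{\mathbf x}(\xi)=Q_\xi(e_\infty),\qquad \dot P_{\mathbf x}(\xi)=\frac{d}{d\theta}Q_\xi(e_\infty+\theta d_\infty)\Big|_{\theta=0}.$$

**Definition 3.** Let $\kappa=J/72$, where

$$J=\sup_{\mathbf x}\sup_h\big[2\dot P_{\mathbf x}(h)-P_{\mathbf x}(h^2)\big]=\sup_{\mathbf x}\sum_\xi\frac{\dot P_{\mathbf x}(\xi)^2}{P_{\mathbf x}(\xi)}.$$

Here $\mathbf x$ runs over finite grids, and $h$ over real functions of the pattern.

Thus $J$ is a Fisher information. The grid $\{-1,1\}$ has $e_\infty=0.157\ldots$ and $d_\infty=0.117\ldots$, so $J>0.1$. Finiteness of $J$ is part of Theorem 4.

**Lemma 4.** *Fix $n$ and $K$. For almost every $O$ the following holds as $s\to\infty$. Let $Z_1,Z_2\supset O$ be closed sets that agree outside $W$ and are finite in $W$. Let $\pi_i$ be the law of the pattern of $Y_s^{Z_i}$ on $\sqrt s\,\mathbf x$. Then*

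$$\pi_i=P_{\mathbf x}+o(1),\qquad s^{3/2}(\pi_1-\pi_2)=\frac{\Gamma(Z_1)-\Gamma(Z_2)}{6}\,\dot P_{\mathbf x}+o(1),$$

*uniformly in $Z_1,Z_2$ and in grids $\mathbf x\subset[-K,K]$ of at most $n$ points.*

*Proof.* Almost surely, the gaps of $O$ meeting $[-y,y]$ have length $o(y)$. By (5), $|e_s^{Z_i}-e_s|$ is at most the probability that two independent walks end in the same gap of $O$. Their densities are $O(s^{-1/2})$, so this probability tends to zero. Hence $e_s^{Z_i}(\sqrt s\,x,\sqrt s\,y)\to e_\infty(x,y)$ uniformly for $x\le y$ in $[-K,K]$.

For a gap $G\subset W$, (5) can be written as

$$d_s^G(x,y)=\iint_{u<v,\;u,v\in G}\int_u^v\big[p_s'(x-t)p_s(y-u)-p_s(x-u)p_s'(y-t)\big]\,dt\,du\,dv.$$

The region of integration has volume $|G|^3/6$. By (2),

$$s^{3/2}d_s^G(\sqrt s\,x,\sqrt s\,y)=\tfrac16|G|^3\big(d_\infty(x,y)+o(1)\big)$$

uniformly. Sum over the gaps in $W$ and expand $Q_\xi$ to first order. ∎

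## IV. Converse Theorems

### A. Capacity

**Theorem 1.** *For every $k\ge1$, $\;C_k\le\mu\binom{2k-2}{k-1}4^{1-k}\log2\le\mu\log2/\sqrt k$.*

*Proof.* Given the clocks, the output is a subset of $Y_k^{\mathbb R}$. By (5), this stationary simple point process has intensity $2q_k(0)=\binom{2k-2}{k-1}4^{1-k}\le k^{-1/2}$. The message is independent of the clocks. Its information with the departures is therefore at most their entropy given the clocks, which is at most $2q_k(0)T\log2$. Fano's inequality completes the proof. ∎

### B. Sources with iid Frames

Lemma 4 concerns finitely many observations, whereas the receiver sees all of $Y_k$. To bridge the difference, we cut the tandem after server $s<k$ and reveal the last $k-s$ clocks. Let $\eta$ be the range of $\check f_{s+1}\circ\cdots\circ\check f_k$. It is a grid with the law of $-Y^{\mathbb R}_{k-s}$, independent of the input and of the first $s$ clocks. By (1),

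$$Y_k\text{ is a function of the last }k-s\text{ clocks and the pattern of }Y_s\text{ on }\eta. \tag{8}$$

For fixed $\eta$ and $Z$, let $\Pi^Z$ be the law of this pattern. The next lemma shows that two long gaps of $\eta$ screen off everything beyond them.

**Lemma 5.** *Fix $Z,Z',\eta$ and $r\ge7$ with $W\subset[-r/2,r/2]$. Let $a_-\le-2r$ and $a_+\ge2r$. Suppose that $\eta$ misses*

$$B_-=(a_--3r,\,a_-)\quad\text{and}\quad B_+=(a_+,\,a_++3r),$$

*and that $Z$ meets the middle third of each. Let $\tilde Z$ be the union of $Z$ with the complement of $(a_--r,a_++r)$. Let $\pi^Z$ be the law of the pattern of $Y_s^{\tilde Z}$ on $\eta\cap[a_-,a_+]$, and define $\tilde Z'$ and $\pi^{Z'}$ likewise. Then there is a law $\nu$ for the remaining bits, not depending on $U$ or $U'$, such that*

$$\|\Pi^{Z'}-\pi^{Z'}\otimes\nu\|\le C(\sqrt s/r)^N,$$

$$\|\Pi^Z-\Pi^{Z'}-(\pi^Z-\pi^{Z'})\otimes\nu\|\le Cg^3s^{-3/2}(\sqrt s/r)^N.$$

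*Proof.* Split the line at the midpoints of $B_\pm$ into an inner and an outer region. Form *inner clocks* by keeping the ticks in the inner region and resampling the rest. Form *outer clocks* in the opposite way. These two families are independent.

Build a second pattern as follows. The bits within $[a_-,a_+]$ come from the inner clocks with input $\tilde Z$. The bits whose intervals contain $B_-$ or $B_+$ are set to $1$. All other bits come from the outer clocks with input $O$. This pattern has law $\pi^Z\otimes\nu$, which defines $\nu$. Do the same for $Z'$.

Let $\Omega$ be the event that, under the true clocks, the four paths started at the endpoints of the middle thirds stay within $r/3$ of their starting points. It depends only on ticks in $B_\pm$, and $\mathbb P[\Omega^c]\le C(\sqrt s/r)^N$ by (3). On $\Omega$, the ordering of paths has three consequences:

- Outputs in $[a_-,a_+]$ come from inputs in $(a_--r,a_++r)$, whose paths use only inner ticks.
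- Outputs beyond $B_\pm$ come from inputs beyond the middle thirds, whose paths use only outer ticks.
- Each of $B_\pm$ contains an output.

So the true and the constructed patterns agree on $\Omega$, for both inputs. This proves the first bound.

Let $A=\{\#F_s(W)\ge3\}$. The true patterns for $Z$ and $Z'$ differ only on $A$. The constructed patterns differ only if $A$ occurs for the inner clocks. Let $A_0\subset A$ be the event that, in addition, the paths from both endpoints of $W$ stay in $[-r,r]$. It depends only on ticks in $[-r,r+1]$. It is therefore the same event for the true and the inner clocks, and it is independent of $\Omega$. The second norm is thus at most

$$4\,\mathbb P[A_0]\,\mathbb P[\Omega^c]+4\,\mathbb P[A\setminus A_0].$$

By (7), the first term satisfies the required bound.

For the second term, put $t_j=\lfloor s2^{-j}\rfloor$. On $A\setminus A_0$, one of the two paths moves by more than $r/2$. For some $j$, it then moves by more than $cr2^{-j/4}$ during the stages in $(t_{j+1},t_j]$. Also $\#F_{t_{j+1}}(W)\ge3$. Conditioning on the first $t_{j+1}$ clocks and using (3) and (7),

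$$\mathbb P[A\setminus A_0]\le C\sum_{j\ge0}g^3(s2^{-j})^{-3/2}\big(2^{-j/4}\sqrt s/r\big)^N\le Cg^3s^{-3/2}(\sqrt s/r)^N.\qquad∎$$

To measure the tails of a likelihood ratio, define

$$D_\theta(P\|Q)=\int\big(|dP-dQ|-\theta\,dQ\big)^+=\sup_{|h|\le1}\big[(P-Q)(h)-\theta\,Q(|h|)\big].$$

The second expression shows that $D_\theta$ is jointly convex and satisfies data processing.

**Lemma 6.** *Let $s$ be large and $1\le H\le s^{1/5}$. Let $Z_1,Z_2$ be closed sets with finitely many gaps, all of length at most $s^{1/4}$ and contained in $B=[-H\sqrt s,H\sqrt s]$. Suppose that they agree outside $W\subset[-\sqrt s,\sqrt s]$ and contain its endpoints. Let $\pi_i$ be the law of the pattern of $Y_s^{Z_i}$ on a grid of at most three points. Then*

$$D_\theta(\pi_1\|\pi_2)\le Cg^3s^{-3/2}H^{-N}\qquad\text{whenever }\theta\ge C(gH)^3s^{-3/2}.$$

*Proof.* Adding points if necessary, let the grid be $x_1<x_2<x_3$. The pattern is a function of the single gap $(x,y)$ of the output that straddles $x_2$. By Lemma 2, this gap has density

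$$w^{Z_i}=-\partial_x\partial_y\,e_s^{Z_i}=w+\sum_Gw^G\qquad\text{on }\{x<x_2<y\}.$$

With $p=p_s$ and $\ell=p'/p$, the terms are

$$w=\int\omega(u)\,du,\qquad\omega(u)=p(x-u)\,p(y-u)\,[\ell(x-u)-\ell(y-u)],$$

$$w^G=-\iint_{u<v,\;u,v\in G}\Delta\,du\,dv,\qquad\Delta=p'(x-u)p'(y-v)-p'(x-v)p'(y-u).$$

Since $p$ is log-concave, $\omega\ge0$. By data processing, it suffices to bound $\iint_{x<y}(|w^{Z_1}-w^{Z_2}|-\theta w^{Z_2})^+$.

First let $x,y\in B$. We have $\ell(t)=-(t+1)/(s+t)$. For $|t|\le2H\sqrt s$ this gives

$$|\ell|\le CH/\sqrt s,\qquad c/s\le-\ell'\le C/s,\qquad|\ell''|\le C/s^2.$$

Thus, for $u\in B$, $\omega(u)$ is within constant factors of $s^{-1}(y-x)p(x-u)p(y-u)$. Each of the two factors $p$ changes by at most a constant factor when $u$ moves by $\sqrt s/H$.

For $u<v$ in $B$, write $p(x-v)p(y-u)=p(x-u)p(y-v)\exp(-\beta)$, where

$$\beta=\int_u^v[\ell(x-t)-\ell(y-t)]\,dt\in\big[0,\;C(y-x)(v-u)/s\big].$$

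The expression $\ell(x-u)\ell(y-v)-\ell(x-v)\ell(y-u)$ vanishes when $y=x$ or $v=u$. Its mixed derivative in $y$ and $v$ is $O(s^{-2})$. Together these facts give

$$|\Delta|\le CH^2s^{-2}(y-x)(v-u)\,p(x-u)\,p(y-v).$$

Consequently, for any interval $G'$ with $G\subset G'\subset B$ and $|G'|\le\sqrt s/H$,

$$|w^G|\le C\,\frac{H^2|G|^3}{s\,|G'|}\int_{G'}\omega. \tag{9}$$

We use (9) twice. Taking $G'=G$ and summing over all gaps of $Z_2$ gives $|w^{Z_2}-w|\le Cs^{-1/10}w$, so $w^{Z_2}\ge w/2$. Taking $|G'|=\sqrt s/H$ and summing over the gaps of $Z_1$ and $Z_2$ in $W$ gives

$$|w^{Z_1}-w^{Z_2}|\le C(gH)^3s^{-3/2}\,w.$$

The integrand therefore vanishes on $B^2$.

For arbitrary $x,y$ and $G\subset W$, the mean value theorem and (2) give

$$|w^G|\le C|G|^3s^{-5/2}\big(1+|x|/\sqrt s\big)^{-N-2}\big(1+|y|/\sqrt s\big)^{-N-2}.$$

Summing over these gaps and integrating outside $B^2$ proves the lemma. ∎

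Let $\mathsf P$ and $\mathsf Q$ be the laws of $(Z,Y_k^Z)$ and $(Z,Y_k^{Z'})$. Then $I(U;Y_k\mid O)$ is the relative entropy of $\mathsf P$ with respect to $\mathsf Q$. Given $O$ and the first clock, $Y_1$ is a function of $U$ with at most $2^{n+1}$ values, where $n$ is the number of ticks in $[0,b)$. By data processing for the $\chi^2$ divergence, the ratio $\Lambda=d\mathsf P/d\mathsf Q$ exists and

$$\mathsf Q(\Lambda^2)\le\mathbb E\,2^{n+1}=2\exp(b). \tag{10}$$

Put $S=k^{3/2}(\Lambda-1)$. The following tail bound is the central estimate.

**Lemma 7.** *There is a constant $M_0$ such that*

$$\mathsf Q\big((|S|-M)^+\big)\le CM^{-3/2}\qquad\text{for }M_0\le M\le k^{3/2}.$$

*Proof.* We choose the cut according to $M$. Set

$$\theta=Mk^{-3/2},\qquad s=\lceil kM^{-1/2}\rceil,\qquad L=M^{1/40},\qquad H=135L,\qquad B=[-H\sqrt s,H\sqrt s].$$

Then $s\ge M^{1/6}$, so $L\le s^{3/20}$. If $M_0$ is large, then $s$ is large, $s\le k/2$ and $H\le s^{1/5}$. By (8), convexity and data processing,

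$$\mathsf Q\big((|S|-M)^+\big)=k^{3/2}D_\theta(\mathsf P\|\mathsf Q)\le k^{3/2}\,\mathbb E\,D_\theta(\Pi^Z\|\Pi^{Z'}),$$

where the mean is over $Z,Z',\eta$. Call this triple *good* if:

1. $\eta$ has at most three points in $B$;
2. $g\le L$;
3. all gaps of $Z$ and $Z'$ that meet $B$ have length at most $s^{1/4}$.

For every triple, (7) gives $D_\theta(\Pi^Z\|\Pi^{Z'})\le Cg^3s^{-3/2}$. By Lemma 3, condition 1 fails with probability at most $CL^{10}(s/k)^5$, independently of $g$. The exponential tails of the gaps show that the mean of $g^3$ on the event that condition 2 or 3 fails is at most $CL^{-N}$. The bad triples therefore contribute at most

$$C(k/s)^{3/2}\big(L^{10}(s/k)^5+L^{-N}\big)\le CM^{3/4}\big(M^{1/4-5/2}+M^{-5/2}\big)\le CM^{-3/2}.$$

Now take a good triple. For $r=3^iL\sqrt s$ with $0\le i\le3$, the four sets $\{2r<|x|<5r\}$ are disjoint subsets of $B$. One of them misses $\eta$, and Lemma 5 applies with $a_\pm=\pm2r$. The inner grid has at most three points. Lemma 6 applies to $\tilde Z$ and $\tilde Z'$ because

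$$C(gH)^3s^{-3/2}\le CM^{9/10}k^{-3/2}\le\theta.$$

Combining the two lemmas,

$$k^{3/2}D_\theta(\Pi^Z\|\Pi^{Z'})\le C\big(g^3(k/s)^{3/2}+M\big)L^{-N}\le Cg^3M^{-3/2}.$$

Taking the mean completes the proof. ∎

**Theorem 2.** *For a source with iid frames and $\mu=1$, the quantity $\limsup_kk^3I(U;Y_k\mid O)$ is finite. If $J<\infty$, it is at most $\kappa\operatorname{Var}\Gamma$.*

*Proof.* We first truncate. We have $I(U;Y_k\mid O)=\mathsf Q(\psi(\Lambda))$, where $\psi(t)=t\log t-t+1\le(t-1)^2$. Fix $M\ge2M_0$.

Lemma 7 at level $k^{3/2}$ gives

$$\delta:=\mathsf Q(\Lambda;\,\Lambda>3)\le3\,\mathsf Q\big((\Lambda-2)^+\big)\le Ck^{-15/4}.$$

By Jensen's inequality and (10),

$$\mathsf Q(\psi(\Lambda);\,\Lambda>3)\le\delta\log\big(2\exp(b)/\delta\big)=o(k^{-3}).$$

For $M_0\le y\le k^{3/2}$, Lemma 7 also gives

$$\mathsf Q(S^2;\,2y<|S|\le4y)\le8y\,\mathsf Q\big((|S|-y)^+\big)\le Cy^{-1/2}.$$

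Summing over dyadic $y$ bounds $\mathsf Q(S^2;\,M<|S|\le2k^{3/2})$ by $CM^{-1/2}$. Since $\psi(t)\sim(t-1)^2/2$ as $t\to1$, we obtain

$$\limsup_kk^3I(U;Y_k\mid O)\le\tfrac12\limsup_k\mathsf Q(S^2;\,|S|\le M)+CM^{-1/2}. \tag{11}$$

This proves finiteness.

To identify the constant, fix $Z$. A bar will denote an average over $U'$. Let $P^Z$ be the law of $Y_k^Z$, let $\gamma=(\Gamma-\mathbb E[\Gamma\mid O])/6$, and let $h=S\,\mathbf 1\{|S|\le M\}$. Since $h^2=hS$,

$$\bar P(h^2)=2k^{3/2}(P^Z-\bar P)(h)-\bar P(h^2). \tag{12}$$

Fix $\alpha\in(0,1)$, $L\ge1$ and $\epsilon>0$. Cut the tandem at $s=\lfloor\alpha k\rfloor$, and put $r=L\sqrt s$. We claim that there are $K$ and $n$ such that, for all large $k$, the following holds with probability at least $1-\epsilon$. The grid $\eta$ has at most $n$ points in $[-K\sqrt s,K\sqrt s]$, and within that interval it misses two intervals $B_\pm$ as in Lemma 5.

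Indeed, a given interval of length $3r$ misses $\eta$ with probability tending to a positive limit. By (4), the covariance of two such events is at most the probability that the interval between them misses $\eta$. This is small when their distance is a large multiple of $\sqrt s$. Chebyshev's inequality, applied to many such intervals on each side, gives $K$. Markov's inequality then gives $n$.

For almost every $Z$ and all large $k$, the other hypotheses of Lemma 5 hold as well. Condition on the last $k-s$ clocks, so that $h$ becomes a function of the pattern by (8). On the event just described, Lemma 5 bounds the conditional value of the right side of (12) by

$$\max_{|h'|\le M}\big[2k^{3/2}(\pi^Z-\bar\pi)(h')-\bar\pi(h'^2)\big]+C'L^{-N},$$

where $C'$ depends only on $M$, $g$ and $\alpha$. By Lemma 4 and Definition 3, the maximum is at most $\alpha^{-3}\gamma^2J+o(1)$. Off that event, (7) bounds the conditional value by $C'$.

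Let $k\to\infty$, $\epsilon\to0$, $L\to\infty$ and $\alpha\to1$, in that order. This gives $\limsup_k\bar P(h^2)\le\gamma^2J$. Since $\bar P(h^2)\le M^2$, the reverse Fatou lemma yields

$$\limsup_k\mathsf Q(S^2;\,|S|\le M)\le J\,\mathbb E\gamma^2\le\frac J{36}\operatorname{Var}\Gamma.$$

Insert this in (11) and let $M\to\infty$. ∎

## V. Achievability

### A. The Cube Law

**Theorem 3.** *For a source with iid frames, $\mu=1$, and any $\kappa'<\kappa$,*

$$\liminf_kk^3I(U;Y_k)\ge\kappa'\operatorname{Var}\mathbb E[\Gamma\mid U].$$

*Proof.* Let $\chi=\mathbb E[\Gamma\mid U]-\mathbb E\Gamma$. It has mean zero and is bounded by $\mathbb Eg^3$. Fix a finite grid $\mathbf x$ and a function $h$ of the pattern, and write $h(Y_k)$ for its value on the grid $\sqrt k\,\mathbf x$. Since $Z'$ is independent of $U$,

$$k^{3/2}\,\mathbb E[\chi\,h(Y_k)]=k^{3/2}\,\mathbb E\big[\chi\,\big(h(Y_k^Z)-h(Y_k^{Z'})\big)\big]\longrightarrow\tfrac16\,\mathbb E[\chi^2]\,\dot P_{\mathbf x}(h). \tag{13}$$

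The limit follows from Lemma 4, with domination supplied by (7).

For bounded $\Phi$, we have $I(U;Y_k)\ge\mathbb E\,\Phi-\mathbb E_\times[\exp(\Phi)-1]$, where $\mathbb E_\times$ refers to the product of the marginals. Take $\Phi=k^{-3/2}\chi\,h(Y_k)/6$ and expand the exponential. The linear term vanishes, and we obtain

$$\liminf_kk^3I(U;Y_k)\ge\frac{\mathbb E\chi^2}{72}\big[2\dot P_{\mathbf x}(h)-P_{\mathbf x}(h^2)\big].$$

Now optimize over $h$ and $\mathbf x$. ∎

Let $v(b)$ be the variance of the sum of the cubed inter-arrival times that lie entirely in $[0,b)$.

**Theorem 4 (cube law).** *The constant $\kappa$ of Definition 3 satisfies $1/720<\kappa<\infty$. For every source with iid frames, the limit $V=\lim_nv(n\tau)/(n\tau)$ exists and is finite. For $k$ bufferless exponential servers of rate $\mu$ in tandem,*

$$\lim_{k\to\infty}k^3\underline R_k=\lim_{k\to\infty}k^3\overline R_k=\kappa\mu^6V.$$

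*For Poisson arrivals of rate $\lambda$, $V=504/\lambda^5$ and the limit is $7J\mu^6/\lambda^5$.*

*Proof.* The sum defining $v(b)$ is a function of $U$. It differs from $\Gamma$ by the cubes of at most two boundary gaps, and these are bounded in $L^2$ uniformly in $b$. Hence, with $C$ independent of $b$,

$$\big(\sqrt{v(b)}-C\big)_+^2\le\operatorname{Var}\mathbb E[\Gamma\mid U]\le\operatorname{Var}\Gamma\le\big(\sqrt{v(b)}+C\big)^2. \tag{14}$$

For Poisson arrivals, let $A$ be exponential with rate $\lambda$. The variance formula for renewal–reward processes [15] gives

$$\lim_b\frac{v(b)}b=\frac1{\mathbb EA}\,\mathbb E\Big(A^3-\frac{\mathbb EA^3}{\mathbb EA}A\Big)^2=\frac{720-12\cdot24+36\cdot2}{\lambda^5}=\frac{504}{\lambda^5}.$$

For this source, the left side of (14) is therefore positive when $b$ is large. Theorem 3, Lemma 1 and the first assertion of Theorem 2 then force $\kappa<\infty$. The lower bound on $\kappa$ follows from $J>0.1$.

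For a general source, Lemma 1, Theorems 2 and 3, and (14) now give, for any two block lengths $b$ and $b'$,

$$\kappa\,\frac{(\sqrt{v(b)}-C)_+^2}{b}\le\liminf_kk^3\underline R_k\le\limsup_kk^3\overline R_k\le\kappa\,\frac{(\sqrt{v(b')}+C)^2}{b'}.$$

Take the upper limit in $b$ and then the lower limit in $b'$. This shows that $V$ exists and is finite, and it proves the formula for $\mu=1$. Measuring time in units of $1/\mu$ multiplies $V$ by $\mu^5$ and divides rates by $\mu$, which gives the factor $\mu^6$. ∎

The number of packets sent plays no separate role in the limit. Let each frame of length $8$ begin with an arrival and have inter-arrival times $(2,2,2,2)$ or $(3,1,1,1,1,1)$, chosen at random. The packet counts differ by 50%, but both sums of cubes equal $32$. Hence $V=0$ and $\overline R_k=o(k^{-3})$. A random choice between $(2,2)$ and $(1,3)$ keeps the packet count fixed, and yet it has $V>0$.

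The fast decay is caused by dropping. Consider instead a stationary tandem with infinite buffers and Poisson arrivals of rate $\lambda<\mu$. The number of packets it holds is a sum of $k$ independent geometric variables. The numbers of arrivals and departures in any window therefore differ by $O(\sqrt k)$ in $L^2$. For a window of length $Ck$ with $C$ large, this distinguishes them from independent counts with a fixed advantage. Pinsker's inequality and the argument of Lemma 1 then give an information rate of at least $c/k$.

### B. Detecting a Causal Link

An observer sees the arrivals of a source and the departures of a tandem during $[0,T)$. The observer must decide whether the tandem is fed by this source or by an independent copy of it.

**Theorem 5.** *Fix $\mu$ and a source with iid frames, and let $k\to\infty$. If $T/k^3\to0$, the smallest attainable sum of the two error probabilities tends to $1$. If $V>0$ and $T/k^3\to\infty$, it tends to $0$.*

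*Proof.* The relative entropy between the hypotheses is $I_k(T)$. By Lemma 1 and Theorem 2, it is $O((T+1)/k^3)$. Pinsker's inequality gives the first claim.

For the second, use (14) to choose $b$ with $\mathbb E\chi^2>0$. Let $\chi_j$ be the value of $\chi$ on block $j$. Let $h_j$ be the indicator that $Y_k$ misses $[jb-\sqrt k,\,jb+\sqrt k)$. Consider $\Sigma=\sum_j\chi_jh_j$, summed over the $n=T/b-O(k)$ indices for which both factors are observed.

Under independence, $\Sigma$ has mean zero and variance $O(n)$. Under the causal hypothesis, its mean is at least $cnk^{-3/2}$ by (13). It remains to bound the variance in this case.

For $i\ne j$, resampling block $j$ and using (7) gives $|\operatorname{Cov}(\chi_ih_i,\chi_jh_j)|\le Ck^{-3/2}$. Now let $|i-j|>k$. By (1) and (3), each of the two terms agrees with a bounded function of the ticks and arrivals within distance $|i-j|b/3$ of its block, except with probability $C(\sqrt k/|i-j|)^N$. These two functions are independent, so the covariance obeys the same bound. Summing the two estimates gives $\operatorname{Var}\Sigma=O(n)$.

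Since $nk^{-3/2}/\sqrt n\to\infty$, a threshold test on $\Sigma$ succeeds by Chebyshev's inequality. ∎

### C. Achievability for the Capacity

A transmitter that knows $k$ can escape the cube law by using silences of length of order $\sqrt k/\mu$.

**Theorem 6.** *For every $k\ge1$, $\;C_k\ge\mu/(35\sqrt k)$.*

*Proof.* Use slots of length $16\sqrt k$. Send a packet at the center $z_j$ of slot $j$ when the $j$th code bit is $1$. The receiver records which slots meet $Y_k$.

Call $j$ exceptional if $|F_k(z_j)-z_j|\ge8\sqrt k$. This event depends only on the clocks, and it has probability at most $1/64$ by Chebyshev's inequality. Every bit error is caused by an exceptional index, and each such index causes at most two. By the ergodic theorem, for every $\epsilon>0$ the fraction of errors is at most $1/32+\epsilon$ with probability tending to one, whatever the codeword.

The Gilbert–Varshamov bound therefore gives every rate below $\log2-H_2(1/16)>0.459$ nats per slot, where $H_2$ is the binary entropy. Finally, $0.459/16>1/35$. ∎

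## VI. Conclusion

A single bufferless exponential queue loses little timing information, but a long tandem of them behaves very differently. Its capacity is of order $\mu/\sqrt k$. A fixed source with iid frames conveys only $(\kappa\mu^6V+o(1))/k^3$ nats per unit time, where $V$ measures the fluctuations of its cubed inter-arrival times. When $V>0$, the order $k^3$ is also the observation time needed to establish a causal link from timing data.

Several questions remain. The constant $\kappa$ is characterized by Definition 3 but not evaluated in closed form, and the capacity is determined only up to a constant factor. The rate of decay when $V=0$ is not identified. The proofs use exponential service through (1) and (4), and it is open whether the cube law holds for other service distributions.

## Appendix

We prove (2). The characteristic function of $\hat p_t$ is

$$\varphi_t(y)=(1-iy/\sqrt t)^{-t}\exp(-iy\sqrt t).$$

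Its logarithmic derivative is $-y/(1-iy/\sqrt t)$, and each derivative of the latter is bounded uniformly in $y$ and $t\ge1$. Hence $\varphi_t^{(n)}$ converges pointwise to the $n$th derivative of $\exp(-y^2/2)$, and

$$|\varphi_t^{(n)}(y)|\le C(n)\,(1+|y|)^n(1+y^2/t)^{-t/2}.$$

The last factor decreases in $t$. By dominated convergence, the $n$th derivative of $y^j\varphi_t(y)$ converges in $L^1$. Fourier inversion then gives $x^n\hat p_t^{(j)}(x)\to x^n\phi^{(j)}(x)$ uniformly for all $j$ and $n$, which is (2).
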